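# Stability Thresholds and False Motion Edges in a Warping Scheme for Total Variation Optical Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the warping algorithm of Hilb, Langer and Alkämper for $L^1$-$L^2$-TV optical flow, in function space and with exact inner solves. For affine motions of smooth periodic images we bound its local convergence factor from both sides, independently of the image. The lower bound is optimal, and so is the upper bound when the deformation has real eigenvalues. For all admissible weights the true flow is unstable for every image under rotations by more than $60^\circ$, and the critical slope of a shear is exactly 2.

When the $L^2$ term is present, we also exhibit false motion edges that survive for a number of warps growing like a power of $1/\beta$, where $\beta$ is the $H^1$ penalty. This happens for radial Lipschitz images with a strong data term. It also happens for smooth periodic signals under a mild expansion, where the classical linearization converges uniformly in $\beta$.

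## 1 Introduction

We consider the estimation of a flow $u:\Omega\to\mathbb R^d$, $d\in\{1,2\}$, satisfying $f_1(x+u(x))=f_0(x)$ for given images $f_0,f_1:\mathbb R^d\to[0,1]$. Let $\varphi_\gamma(t)$ be the Huber function, equal to $t^2/(2\gamma)$ for $|t|\le\gamma$ and to $|t|-\gamma/2$ otherwise. For weights $\alpha_1,\alpha_2,\lambda\ge0$ with $\alpha_1+\alpha_2>0$ and parameters $\beta,\gamma_1,\gamma_2>0$ set

$$\psi(t):=\alpha_1\varphi_{\gamma_1}(t)+\tfrac{\alpha_2}2t^2,\qquad W(Z):=\lambda\varphi_{\gamma_2}(|Z|)+\tfrac\beta2|Z|^2 .$$

Given $u_k$, a warping step forms $f_{w,k}(x):=f_1(x+u_k(x))$ and $r_k:=f_{w,k}-f_0$, and computes

$$u_{k+1}\in\operatorname*{argmin}_u\int_\Omega\psi\big(a_k\cdot(u-u_k)+r_k\big)+W(Du)\,dx. \tag{1}$$

In [6, Algorithm 3] one takes $a_k=\nabla f_{w,k}$, the gradient of the warped image. Taylor expansion would instead give the warped gradient $(\nabla f_1)(x+u_k)$, as in [3, 13]. It is pointed out in [6, Sect. 6.4] that the two differ by the factor $(I+Du_k)^T$, but the iteration is not analyzed. The scheme has since been used in the adaptive methods [1, 8]. Error estimates for a single linearized problem can be found in [4].

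The choice of the gradient has received more attention in image registration. The gradient of the warped image is known to belong to a compositional update rather than an additive one [2, 12]. The closest work known to us concerns digital image correlation. Several gradients are compared in [10], and [11] studies for which deformations the gradient of the reference image gives a descent direction for least squares. The observation that such substitutions can fail under large rotations belongs to this literature. We are not aware of convergence thresholds, or of lower bounds on the number of warps, for the regularized iteration (1).

We prove two kinds of limits for the algorithm of [6].

**Large deformations.** For affine motions of periodic images the true flow is a fixed point. Theorem 3.1 bounds its convergence factor for all images and determines the best case. For deformations with real eigenvalues it also determines the worst case. Under the nondegeneracy assumption (A1) below, this gives the following thresholds for all weights.

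| Motion | Locally convergent for every image | Unstable |
|---|---|---|
| Zoom by a factor $\mu>0$ | $\mu>1/2$ | for every image if $\mu<1/2$ |
| Shear of slope $s>0$ | $s<2$ | for some images if $s>2$ |
| Rotation by $\vartheta\le180^\circ$ | $\vartheta<\arccos\frac59\approx56.25^\circ$ | for every image if $\vartheta>60^\circ$ |

The instability occurs arbitrarily close to the true flow, so an accurate coarse-to-fine initialization does not remove it. With the warped gradient, local convergence is quadratic in all these cases.

**Small deformations.** Let $\alpha_2,\lambda>0$. The first warp may create an edge in the flow although the true motion is smooth. The warped image is then steep at this edge, and (1) hardly changes the flow there. Such an edge survives for at least $c\beta^{-1/6}$ warps for a class of radial images on a disc, with zero initial guess and large $\alpha_2/\lambda$ (Theorem 4.1). It survives for at least $c\beta^{-1/9}$ warps for every smooth periodic signal with nondegenerate critical points, under a small expansion of slope above $\gamma_2$ and with an arbitrarily small initial shift. In the latter situation the warped gradient halves the error in every step, for all $\beta\le1$ (Theorem 4.2).

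We do not treat the discretization. The results on edges do not cover $\alpha_2=0$, the choice in the optical flow experiments of [6], whereas the thresholds do.

Section 2 fixes the settings and linearizes the iteration. The thresholds are derived in Sect. 3, and Sect. 4 is devoted to false edges.

## 2 Preliminaries

### 2.1 Basic Terminology

By $|\cdot|$ we denote the Euclidean and the Frobenius norm, and by $\operatorname{spr}$ the spectral radius. The numerical range of a matrix $M$ is $\{\xi^*M\xi:\xi\in\mathbb C^d,\ |\xi|=1\}$. The largest modulus in this set is the numerical radius $\operatorname{nr}(M)\ge\operatorname{spr}M$. For $d=2$ the numerical range is a possibly degenerate elliptical disc whose foci are the eigenvalues [7, Sect. 1.3].

Let $\Phi$ be a map defined near $0$ in a real Banach space, with $\Phi(0)=0$. We call $0$ *attracting* if $\|\Phi^k(e)\|\le Cq^k\|e\|$ for some $q<1$ and all small $e$. We call it *unstable* if there are a neighbourhood $\mathcal U$ of $0$ and a vector $\zeta\ne0$ such that each line parallel to $\zeta$ contains at most one point whose orbit stays in $\mathcal U$. In particular, the orbit of $t\zeta$ then leaves $\mathcal U$ for every $t\neq0$.

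The following lemma is the standard cone argument of invariant manifold theory.

**Lemma 2.1** *Let $\Phi$ be $C^1$ and let $K:=\Phi'(0)$ be compact. Then $0$ is attracting if $\operatorname{spr}K<1$, and unstable if $\operatorname{spr}K>1$.*

*Proof* In the first case $\Phi$ is a contraction near $0$ in an equivalent norm.

In the second case choose $q\in(1,\operatorname{spr}K)$ which is not the modulus of an eigenvalue. Split $e=e_++e_-$ according to the spectrum outside and inside the circle of radius $q$. There are $\eta>0$ and an equivalent norm $\|e\|=\max\{\|e_+\|,\|e_-\|\}$ with

$$\|Ke_+\|\ge(q+\eta)\|e_+\|,\qquad\|Ke_-\|\le(q-\eta)\|e_-\|.$$

Let $\mathcal U$ be a ball on which $\|\Phi'-K\|\le\eta$. Suppose the difference $y$ of two points of $\mathcal U$ satisfies $\|y_-\|\le\|y_+\|$. Then the difference $\tilde y$ of their images satisfies $\|\tilde y_-\|\le q\|y_+\|\le\|\tilde y_+\|$. Hence two orbits whose initial difference is a nonzero vector of the outer subspace cannot both stay in $\mathcal U$. ∎

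### 2.2 Problem Formulation

We compare two iterations.

**Algorithm 1** ([6, Algorithm 3] with $S=\nabla$) Iterate (1) with $a_k:=\nabla f_{w,k}$.

**Algorithm 2** (Classical linearization) Iterate (1) with $a_k:=(\nabla f_1)(x+u_k)$.

They are considered in the following settings.

**(N)** $\Omega$ is a bounded Lipschitz domain, (1) is posed in $H^1(\Omega)^d$, and $u_0=0$, as in [6].

**(P)** The image $f_0$ is smooth and $\mathbb Z^d$-periodic, and $\Omega$ is a periodicity cell. The true flow is $v(x)=Ax$ with $F:=I+A$ invertible, so that $f_1(y)=f_0(F^{-1}y)$. Problem (1) is posed over $u=v+e$ with periodic $e\in H^1$, and $e_k:=u_k-v$ is the error.

Setting (P) removes the bias that the regularizer causes at the boundary, so that $v$ is an exact fixed point. A translation may be added to $v$ by shifting $f_1$. In Setting (P) we always assume the following.

**(A1)** $|A|\ne\gamma_2$, and $\xi\cdot\nabla f_0\not\equiv0$ for every $\xi\in\mathbb R^d\setminus\{0\}$.

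The first condition makes $W$ smooth near $A$. Without the second, some translation would be invisible in the images.

### 2.3 Linearization of the Warping Step

Consider Setting (P) and define

$$\kappa:=\psi''(0)=\alpha_2+\frac{\alpha_1}{\gamma_1},\qquad J:=\kappa\nabla f_0\nabla f_0^T,\qquad N:=I-F^{-1},\qquad \mathcal Le:=-\operatorname{div}\big(W''(A)De\big).$$

Let $\theta:=\lambda/(\lambda+\beta|A|)$ if $|A|>\gamma_2$, and $\theta:=0$ otherwise. For a unit vector $\omega$ put

$$Q_\omega:=I-\theta\,\frac{(A\omega)(A\omega)^T}{|A|^2},$$

which is understood as $I$ if $\theta=0$. This matrix is positive definite because $\theta<1$. Differentiating $W$ twice shows that $\mathcal L$ acts on the Fourier mode $m\in\mathbb Z^d\setminus\{0\}$ as

$$\hat{\mathcal L}(m)=4\pi^2\Big(\beta+\frac{\lambda}{\max\{\gamma_2,|A|\}}\Big)|m|^2\,Q_{m/|m|}. \tag{2}$$

Its kernel consists of the constants.

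**Proposition 2.1** *For $e_k$ near $0$ in $C^{1,1/2}$, problem (1) has a unique solution for either algorithm. The map $\Phi:e_k\mapsto e_{k+1}$ is smooth in this space, and $\Phi(0)=0$. For Algorithm 1, $\Phi'(0)$ is the compact operator*

$$K:=(J+\mathcal L)^{-1}JN. \tag{3}$$

*For Algorithm 2, $\Phi'(0)=0$, so it converges locally quadratically.*

*Proof* For a current error $e$ we have $r(e)=f_0(x+F^{-1}e)-f_0$. Let $a(e)$ be the coefficient chosen by the algorithm. The Euler–Lagrange equation of (1) is

$$\mathcal G(e,e^+):=a(e)\,\psi'\big(a(e)\cdot(e^+-e)+r(e)\big)-\operatorname{div}W'(A+De^+)=0 .$$

The function $\psi$ is quadratic near $0$, $W$ is smooth near $A$, and $f_0$ is smooth. Hence $\mathcal G:C^{1,1/2}\times C^{2,1/2}\to C^{0,1/2}$ is smooth near $(0,0)$. At this point it vanishes, and with $a:=a(0)$ its derivatives are

$$\partial_{e^+}\mathcal G=\kappa aa^T+\mathcal L,\qquad\partial_e\mathcal G=\kappa a\big(\nabla f_0^TF^{-1}-a^T\big).$$

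The first operator is Fredholm of index zero by (2) and the Schauder estimates for strongly elliptic systems [5, Chap. 5]. It is injective by (A1). The implicit function theorem therefore gives a smooth map $\Phi$ with values in $C^{2,1/2}$, which embeds compactly in $C^{1,1/2}$. Inserting $a=\nabla f_0$ for Algorithm 1 and $a=F^{-T}\nabla f_0$ for Algorithm 2 gives the stated derivatives.

By convexity $\Phi(e)$ is a minimizer. Since $W$ is strictly convex, any other minimizer differs from it by a constant $\xi$. The functional is constant on the segment between the two, and $\psi$ is strictly convex near $0$, so $a(e)\cdot\xi\equiv0$. For small $e$, (A1) forces $\xi=0$. ∎

## 3 Stability Thresholds

Throughout this section we are in Setting (P).

### 3.1 Best and Worst Images

The matrix $J(x)$ has rank at most one. However, fine textures can imitate any constant positive definite matrix, by a standard averaging argument.

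**Lemma 3.1** *Let $\bar J$ be a symmetric positive definite matrix. There is a sequence of images satisfying (A1) whose operators (3) satisfy*

$$\operatorname{spr}K_n\to\sup_{m\in\mathbb Z^d}\operatorname{spr}\big((\bar J+\hat{\mathcal L}(m))^{-1}\bar JN\big),\qquad\text{where }\hat{\mathcal L}(0):=0 .$$

*Proof* Write $\bar J=\sum_{i=1}^dy_iy_i^T$ with linearly independent $y_i$, and choose $m_i^n\in\mathbb Z^d$ with $m_i^n/n\to y_i$. For large $n$ the images

$$f_0^n(x):=\frac12+\frac{\sqrt{2/\kappa}}{2\pi n}\sum_{i=1}^d\sin(2\pi m_i^n\cdot x)$$

take values in $[0,1]$ and satisfy (A1). By the Riemann–Lebesgue lemma, $J_n\to\bar J$ weakly-$*$ in $L^\infty$. Products of two functions from the unit ball of $H^1$ form a precompact subset of $L^1$. Thus $J_n\to\bar J$ in norm as operators from $H^1$ to $H^{-1}$. Consequently $K_n\to\bar K:=(\bar J+\mathcal L)^{-1}\bar JN$ in norm on $H^1$.

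The spectral radius is continuous at a compact operator, since the spectrum is upper semi-continuous and isolated eigenvalues persist [9, Chap. IV, §3]. The eigenfunctions of $K_n$ for nonzero eigenvalues are smooth, so its spectral radii on $H^1$ and $C^{1,1/2}$ agree. Finally, $\bar K$ is the Fourier multiplier with the matrices in the statement. ∎

We define

$$N_\omega:=Q_\omega^{1/2}NQ_\omega^{-1/2},\qquad\nu(A):=\max_{|\omega|=1}\operatorname{nr}(N_\omega).$$

This quantity depends on the weights only through $\theta$.

**Theorem 3.1** *Fix $A$ and the weights, and let $f_0$ range over the images satisfying (A1).*

*(i) For every image, $\operatorname{spr}N\le\operatorname{spr}K\le\nu(A)$.*

*(ii) $\inf_{f_0}\operatorname{spr}K=\operatorname{spr}N$.*

*(iii) If the eigenvalues of $A$ are real, then $\sup_{f_0}\operatorname{spr}K=\nu(A)$.*

*Proof* (i) For a constant $\xi$ we have $(J+\mathcal L)N\xi=JN\xi$, that is, $K\xi=N\xi$. This gives the lower bound.

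Now let $Ke=ze$ with $z\ne0$ and $e\neq0$ complex-valued. With $p:=(N-z)e$ this reads $Jp=z\mathcal Le$. Taking the $L^2$ product with $p$ gives

$$0\le\langle Jp,p\rangle=z\langle\mathcal Le,Ne\rangle-|z|^2\langle\mathcal Le,e\rangle .$$

By (2) and Parseval's identity, applied to the vectors $Q_{m/|m|}^{1/2}\hat e(m)$,

$$|\langle\mathcal Le,Ne\rangle|\le\nu(A)\langle\mathcal Le,e\rangle .$$

Hence $|z|\le\nu(A)$ unless $e$ is constant. If $e$ is constant, then $z$ is an eigenvalue of $N$, hence of $N_\omega$, and the same bound holds.

(ii) Apply Lemma 3.1 with $\bar J=tI$ and let $t\to0$. The mode $m=0$ contributes $N$. The matrices of all other modes are $O(t)$, uniformly in $m$.

(iii) For $d=1$ the bounds in (i) coincide, so let $d=2$. The numerical range of $N_\omega$ is an elliptical disc with real foci, so its largest modulus is attained on the real axis. Its projection onto this axis is the interval between the eigenvalues of the symmetric part of $N_\omega$. Thus there is a real unit vector $\xi$ with $|\xi\cdot N_\omega\xi|=\operatorname{nr}(N_\omega)$.

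Let $\omega=m/|m|$ with $m\in\mathbb Z^2\setminus\{0\}$, write $\hat{\mathcal L}(m)=cQ_\omega$, and choose

$$\bar J:=c\,Q_\omega^{1/2}\Sigma_tQ_\omega^{1/2},\qquad\Sigma_t:=t\xi\xi^T+t^{-1}I .$$

The matrix of the mode $m$ is similar to $(\Sigma_t+I)^{-1}\Sigma_tN_\omega$. As $t\to\infty$ this tends to $\xi\xi^TN_\omega$, which has the eigenvalue $\xi\cdot N_\omega\xi$. Lemma 3.1 gives $\sup_{f_0}\operatorname{spr}K\ge\operatorname{nr}(N_\omega)$. The directions $m/|m|$ are dense, which proves the claim. ∎

### 3.2 Zoom, Shear and Rotation

**Corollary 3.1** *Let $d=2$ and assume (A1). The true flow has the following properties as a fixed point of Algorithm 1.*

*(i) It is unstable for every image if $F$ has an eigenvalue with real part less than $1/2$. It is attracting for some images if both real parts exceed $1/2$.*

*(ii) If $F=\mu I$, then $\operatorname{spr}K=|1-1/\mu|$ for every image.*

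*(iii) For the shear $v(x)=(sx_2,0)$ it is attracting for every image if $|s|<2$. If $|s|>2$, it is unstable for some images and attracting for others.*

*(iv) If $F$ is the rotation by $\vartheta$, it is unstable for every image if $\cos\vartheta<1/2$, and attracting for every image if $\cos\vartheta>5/9$. If $\theta=0$, the constant $5/9$ can be replaced by $1/2$.*

*(v) It is attracting for every image if $|A|<\sqrt2-1$.*

*Proof* We combine Theorem 3.1 with Lemma 2.1.

(i), (ii) An eigenvalue $\mu$ of $F$ gives the eigenvalue $1-1/\mu$ of $N$. Its modulus exceeds 1 if $\operatorname{Re}\mu<1/2$ and is below 1 if $\operatorname{Re}\mu>1/2$. For $F=\mu I$ we have $N_\omega=(1-1/\mu)I$.

(iii) Here $N=A$ is nilpotent and $Q_\omega=\operatorname{diag}(1-\theta\omega_2^2,1)$. Thus $N_\omega=(1-\theta\omega_2^2)^{1/2}A$ and $\nu(A)=|s|/2$.

(iv) The matrix $N$ is a multiple of a rotation, with eigenvalues $a\pm ib$ satisfying $a^2+b^2=2-2\cos\vartheta$. The eigenvalues of $Q_\omega$ are $1$ and $q:=1-\theta/2\in[\frac12,1]$. In an orthonormal eigenbasis of $Q_\omega$,

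$$N_\omega=\begin{pmatrix}a&-b\sqrt q\\ b/\sqrt q&a\end{pmatrix}.$$

Put $c_\pm:=(q^{-1/2}\pm q^{1/2})/2$, so that $c_+^2-c_-^2=1$. The numerical range is bounded by the curve $a+bc_-\cos t+ibc_+\sin t$, whose squared modulus is

$$c_+^2(a^2+b^2)-(ac_--b\cos t)^2 .$$

Hence $\nu(A)^2\le c_+^2(2-2\cos\vartheta)$. It remains to note that $c_+^2\le9/8$, and that $c_+=1$ if $\theta=0$.

(v) We may assume $A\neq0$. Put $n:=A/|A|$ and $t:=|n\omega|^2\le1$. The smallest eigenvalue of $Q_\omega$ is $1-\theta t$, while

$$|Q_\omega^{1/2}n|^2=1-\theta|n^Tn\omega|^2\le1-\theta t^2\le2(1-\theta t).$$

Since $N=AF^{-1}$, we obtain $\nu(A)\le\sqrt2\,|A|/(1-|A|)<1$. ∎

For $\theta>0$ we do not know the exact angle at which the first image becomes unstable. By (iv) it lies between $\arccos\frac59$ and $60^\circ$.

## 4 False Motion Edges

In this section $\alpha_2,\lambda>0$ and $\beta\in(0,1]$. Constants are independent of $\beta$ and of the iteration index. We write $\gamma:=\gamma_2$ and use that

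$$\alpha_2\le\psi'(t)/t\le\kappa\qquad\text{for }t\ne0. \tag{4}$$

### 4.1 Persistence of an Edge

**Lemma 4.1** *Suppose that $u_0$ minimizes $\int_\Omega W(Du)\,dx$ among the admissible flows. Then the iterates of Algorithm 1 satisfy*

$$\sum_{j=1}^k\|\nabla f_{w,j}\cdot(u_{j+1}-u_j)\|_{L^2}^2\le Ck\qquad\text{for all }k\ge1 .$$

*Proof* Compare $u_{j+1}$ with $u_j$ in (1) and sum over $j=0,\dots,k$. The regularization terms telescope, and their difference has the favourable sign. Since $|r_j|\le1$,

$$\frac{\alpha_2}2\sum_{j=0}^k\|a_j\cdot(u_{j+1}-u_j)+r_j\|_{L^2}^2\le(k+1)|\Omega|\,\psi(1).$$

The triangle inequality gives the claim. ∎

This estimate limits how fast a steep layer can be eroded.

**Lemma 4.2** *Let $\mathcal I$ be a compact interval, $X_1,X_2,\ldots\in H^1(\mathcal I)$ and $Z=[z,z+H]$ with $H>0$. Suppose that*

$$D_j:=\int_{\{X_j\in Z\}}|X_j'|^2|X_{j+1}-X_j|^2\,dx\qquad\text{satisfies}\qquad\sum_{j=1}^kD_j\le C_1k\quad\text{for all }k .$$

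*Suppose also that $X_1(x)\le z$ and $X_1(y)\ge z+H$ for two points with $|x-y|\le\tau$. Then for every $1\le k\le c\tau^{-1/3}$ there are points with*

$$|x_k-y_k|\le2\tau,\qquad X_k(y_k)-X_k(x_k)\ge H/4 .$$

*The constant $c>0$ depends only on $H$ and $C_1$.*

*Proof* Let $Y_j$ be the pointwise projection of $X_j$ onto $Z$. Set $L:=H/(2\tau)$, $\eta:=L^{-1/3}$ and

$$\Theta_j:=\max_{x,y\in\mathcal I}\big(Y_j(y)-Y_j(x)-L|y-x|\big).$$

Then $\Theta_1\ge H/2$. We claim that

$$\Theta_j\ge\eta\quad\Longrightarrow\quad\Theta_{j+1}\ge\Theta_j-2\eta\big(1+\sqrt{D_j}\big). \tag{5}$$

Let $(x,y)$ attain $\Theta_j$. Moving from $y$ towards $x$, let $y'$ be the first point with $Y_j(y')=Y_j(y)-\eta$. Comparing the pairs $(x,y')$ and $(x,y)$ gives $L|y-y'|\le\eta$. By the Cauchy–Schwarz inequality, the integral of $|Y_j'|^2$ between $y'$ and $y$ is at least $\eta L=\eta^{-2}$.

Hence some point $y''$ between $y'$ and $y$ satisfies $|X_{j+1}-X_j|(y'')\le\eta\sqrt{D_j}$. The projection is nonexpansive, so

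$$Y_{j+1}(y'')\ge Y_j(y)-\eta-\eta\sqrt{D_j}.$$

In the same way we find $x''$ between $x$ and $y$ with $Y_{j+1}(x'')\le Y_j(x)+\eta+\eta\sqrt{D_j}$. Since $|y''-x''|\le|y-x|$, this proves (5).

The losses in (5) up to index $k$ sum to at most $2\eta k(1+\sqrt{C_1})$. If this number is at most $H/4$, then $\eta\le H/8$, and induction gives $\Theta_k\ge H/4$. A maximizing pair for $\Theta_k$ has the required properties, because $L|y_k-x_k|\le H$. ∎

### 4.2 Radial Images

Consider Setting (N) on the disc $\Omega=\{|x|<2\}\subset\mathbb R^2$, with $f_i(x)=g_i(|x|)$ and Lipschitz profiles $g_i$.

If $u_k$ is equivariant under $O(2)$, then $f_{w,k}$ is radial and (1) is invariant. A nonzero radial gradient annihilates no nonzero constant vector. The direct method and strict convexity then give a unique minimizer, which is again equivariant. If $\nabla f_{w,k}\equiv0$, we take the minimizer $0$. Thus $u_k(x)=U_k(|x|)x/|x|$ for all $k$.

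We assume that $g_1$ has a corner minimum at radius 1 and that the images differ there:

$$\operatorname{sgn}(t-1)\,g_1'(t)\ge c_0>0\ \text{ for a.e. $t$ near }1,\qquad g_0(1)>g_1(1). \tag{6}$$

Given the first condition, the second holds for $f_0(x)=f_1((1+s)x)$ with any small $s\ne0$.

**Theorem 4.1** *Assume (6). There are $H>0$, depending only on the images, and $\Lambda>0$, depending on the images and $\gamma$, with the following property. If $\alpha_2\ge\Lambda\lambda$, there are $c,C>0$ such that for all small $\beta$ and all*

$$1\le k\le c\beta^{-1/6}$$

*the profile $U_k$ of Algorithm 1 changes by at least $H/8$ on a subinterval of $[\frac12,\frac32]$ of length at most $C\sqrt\beta$. In particular, for any fixed continuous flow $v$ and small $\beta$, we have $\|u_k-v\|_{L^\infty}\ge H/20$ for all these $k$.*

*Proof* We first study $U:=U_1$. Put $a:=g_1'$ and $r:=g_1-g_0$. Choose $\ell\in(0,\frac12]$ and $\rho_0,C_0>0$ such that

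$$r\le-2\rho_0,\qquad c_0\le\operatorname{sgn}(t-1)\,a\le C_0\qquad\text{for }|t-1|\le\ell,$$

and set $H:=\min\{\ell,\rho_0/(2C_0)\}$. Comparison with $u=0$ in (1) bounds $\int|Du_1|$ and $\|\nabla f_1\cdot u_1\|_{L^2}$. Hence $|U|\le M$ on $[\frac12,\frac32]$, with $M$ independent of $\beta$.

We have $|Du_1|^2=U'^2+U^2/t^2$, and the Euler–Lagrange equation reads

$$(t\sigma)'=\tilde\sigma+ta\,\psi'(aU+r),\qquad(\sigma,\tilde\sigma):=\Big(\beta+\frac\lambda{\max\{\gamma,|Du_1|\}}\Big)\Big(U',\frac Ut\Big).$$

Here $|\sigma-\beta U'|\le\lambda$, and $|\tilde\sigma|\le2\lambda$ on $[\frac12,\frac32]$ for small $\beta$. Put $S:=t(\sigma-\lambda)$ and $G:=\alpha_2c_0\rho_0/2-3\lambda$. By (4),

$$S'\le-G\ \text{ where }1<t<1+\ell,\ U\le2H;\qquad S'\ge G\ \text{ where }1-\ell<t<1,\ U\ge-2H. \tag{7}$$

With $B:=\gamma+4H$ we choose $\Lambda$ so large that $G/\lambda\ge\max\{24/\ell,\,3B/H\}$. Let $\tau:=3\sqrt{M\beta/G}$, which is at most $\ell/4$ for small $\beta$.

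Suppose that $U(1)\le0$. We claim that $U$ exceeds $H$ somewhere in $[1,1+\tau]$, and argue by contradiction.

If $S(1+\tau)\ge0$, then (7) gives $\beta U'\ge\sigma-\lambda\ge G(1+\tau-t)/2$ on $[1,1+\tau]$. Then $U$ rises by at least $G\tau^2/(4\beta)>2M$, which is impossible. Thus $S(1+\tau)<0$. With $y:=t-1-\tau>0$, (7) now gives

$$\sigma\le\lambda-Gy/2 \tag{8}$$

as long as $U\le2H$ and $t\le1+\ell$. In this range $U'\le0$ once $y\ge2\lambda/G$. At points with $U'>0$ and $0\le U\le2H$ we have

$$\frac\sigma\lambda\ge\frac{U'}{\sqrt{U'^2+B^2}}\ge1-\frac{B^2}{2U'^2},$$

so (8) implies $U'\le B\sqrt{\lambda/(Gy)}$. The integral of this bound over $0<y<2\lambda/G$ is $2\sqrt2B\lambda/G<H$. Therefore $U$ cannot climb from $H$ to $2H$, and (8) holds up to $t=1+\ell$.

On $[1+\ell/2,1+\ell]$ we conclude that $\beta U'\le2\lambda-G\ell/8\le-\lambda$. For small $\beta$ this contradicts $|U|\le M$, which proves the claim.

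If $U(1)\ge0$, the same argument runs to the left, using the second half of (7). It gives $U<-H$ somewhere in $[1-\tau,1]$.

Put $X_k(t):=t+U_k(t)$. We have shown that $X_1$ crosses $Z=[1,1+H]$ or $Z=[1-H,1]$ on an interval of length $\tau$. Almost everywhere on $\{X_j\in Z\}$ the radial derivative of $f_{w,j}$ has modulus at least $c_0|X_j'|$. By Lemma 4.1 we may therefore apply Lemma 4.2 on $\mathcal I=[\frac12,\frac32]$. Since $H/4-2\tau\ge H/8$ for small $\beta$, the first assertion follows. The second follows from the uniform continuity of $v$ on $\{\frac12\le|x|\le\frac32\}$. ∎

In [6] displacements leaving $\Omega$ are ignored. Dropping the data term wherever $x+u_k(x)\notin\Omega$ does not affect this proof, because $Z\subset(0,2)$.

### 4.3 Smooth Signals

Finally we compare the two algorithms for arbitrarily small initial errors, without a lower bound on $\alpha_2/\lambda$. Consider Setting (P) with $d=1$ and $v(x)=sx$, $0<s\le1$. We assume that all critical points of $f_0$ are nondegenerate.

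By Theorem 3.1, the local convergence factor of Algorithm 1 is $s/(1+s)$ for every $\beta$. Nevertheless the number of warps turns out to be unbounded as $\beta\to0$.

**Lemma 4.3** *There is $s_0\in(0,1]$, depending only on $f_0,\alpha_2,\kappa$, such that for each $s\le s_0$ the following holds for all sufficiently small $\varepsilon>0$, uniformly in $\beta$. Let $h$ be continuous and periodic with $|h|\le\varepsilon$, let $\mu\in[\frac12,1]$, and put*

$$b:=\mu f_0'(x+h),\qquad\rho:=hf_0'(x+h)-f_0(x+h)+f_0(x).$$

*Then the periodic minimizer $w$ of $\int_\Omega\psi(bw-\rho)+W(s+w')\,dx$ satisfies $\|w\|_{L^\infty}\le\varepsilon/2$.*

*Proof* The constants $C,C_i$ in this proof depend only on $f_0,\alpha_2,\kappa$. Taylor's formula and the nondegeneracy of the critical points give

$$|\rho|\le C\varepsilon^2,\qquad|\{|b|\le t\}|\le C_2t\quad\text{for }t\ge\varepsilon. \tag{9}$$

Suppose that $M:=\max w>\varepsilon/2$. Testing the Euler–Lagrange equation with $\zeta:=(w-M/2)_+$ gives

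$$\int b\,\psi'(bw-\rho)\,\zeta\,dx+\int_{\{w>M/2\}}\big(W'(s+w')-W'(s)\big)w'\,dx=0 .$$

The second integrand is at least $\lambda_s(s+w')_-$, where $\lambda_s:=\lambda\min\{1,s/\gamma\}$ and $t_-:=\max\{-t,0\}$. On $\{w>M/2\}$, (4) and (9) give

$$b\,\psi'(bw-\rho)\ge\tfrac{\alpha_2}2Mb^2-\kappa|b||\rho|\ge\tfrac{\alpha_2}4Mb^2-C\varepsilon^3\,\mathbf 1_{\{|b|\le C_3\varepsilon\}}$$

with some $C_3\ge1$. Using (9) again,

$$\frac{\alpha_2M}4\int b^2\zeta\,dx+\lambda_s\int_{\{w>M/2\}}(s+w')_-\,dx\le C_4\varepsilon^4M. \tag{10}$$

Let $\varepsilon$ be so small that $C_4\varepsilon^4\le\lambda_s/8$ and $\ell:=\varepsilon/(16s)\le1$. To the right of a maximum point $x_1$, and as long as $w>M/2$, estimate (10) yields

$$w(x)\ge M-s(x-x_1)-M/8 .$$

Thus $\zeta\ge M/4$ on $[x_1,x_1+\ell]$. If $s\le1/(32C_2)$, then (9) shows that $|b|>\ell/(2C_2)$ on at least half of this interval. Now (10) gives $M\ell^3\le C\varepsilon^4$, hence $M\le Cs^3\varepsilon$. For small $s_0$ this contradicts $M>\varepsilon/2$.

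The minimum of $w$ is treated in the same way, moving to the left. ∎

**Theorem 4.2** *Let $\gamma<s\le s_0$. There is $\varepsilon_0>0$, independent of $\beta$, such that the following holds for the initial guess $u_0=v+\varepsilon$ with any constant $0<|\varepsilon|\le\varepsilon_0$.*

*(i) Algorithm 2 satisfies $\|u_k-v\|_{L^\infty}\le2^{-k}|\varepsilon|$ for all $k$ and all $\beta\in(0,1]$.*

*(ii) There is $c>0$, depending on $\varepsilon$ but not on $\beta$, such that for all small $\beta$ Algorithm 1 satisfies*

$$\|u_k-v\|_{L^\infty}\ge c\qquad\text{for }1\le k\le c\beta^{-1/9}.$$

*Proof* (i) A step of Algorithm 2 is the problem of Lemma 4.3 with $h=e_k/(1+s)$, $\mu=1/(1+s)$ and $w=e_{k+1}$. The claim follows by induction.

(ii) The first step of Algorithm 1 is the problem of Lemma 4.3 with the constant $h=\varepsilon/(1+s)$, $\mu=1$ and $w=e_1-\varepsilon+h$. Hence $|w|\le|\varepsilon|/2$. Moreover $u_1'=s+w'$, and $\sigma:=W'(u_1')$ satisfies

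$$\sigma'=b\,\psi'(bw-\rho). \tag{11}$$

Since $W'$ is an increasing homeomorphism, $u_1$ is $C^1$.

Let $y_0$ be a minimum point of $f_0$, and fix $\ell\in(0,\frac12)$ with $f_0''\ge c_2>0$ on $[y_0-2\ell,y_0+2\ell]$. We require $\varepsilon_0<(s-\gamma)\ell$ and put $x_0:=y_0-h$. For $|x-x_0|\le\ell$ we have

$$(x-x_0)\,b\ge c_2(x-x_0)^2,\qquad\rho\ge c_2h^2/2=:2\rho_0 .$$

Choose $\ell_1\in(0,\ell/2]$ such that $|b||\varepsilon|/2\le\rho_0$ for $|x-x_0|\le\ell_1$. On this interval (4) and (11) give

$$(x-x_0)\,\sigma'\le-c_1(x-x_0)^2,\qquad c_1:=\alpha_2\rho_0c_2 .$$

*Steep slopes are confined to a thin layer.* Suppose that $u_1'(x_0\pm t)>\gamma$ with $0<t\le\ell_1$. As $\sigma$ increases towards $x_0$, we have $u_1'>\gamma$ and $\sigma=\lambda+\beta u_1'$ between $x_0$ and $x_0\pm t$. Therefore $\beta u_1'(x_0\pm y)>c_1(t^2-y^2)/2$ for $0\le y\le t$, and $u_1$ changes by more than $c_1t^3/(3\beta)$. This change is at most $st+|\varepsilon|\le2$. Consequently

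$$w'\le-(s-\gamma)\qquad\text{for }\tau\le|x-x_0|\le\ell_1,\qquad\tau:=(6\beta/c_1)^{1/3}. \tag{12}$$

We take $\beta$ so small that $\tau\le\ell_1/2$.

*The layer contains an edge.* Suppose that $w(x_0+\ell_1)\le0$. To the right of this point, (11) gives $\sigma'<0$ as long as $w\le0$. Hence $w'\le-(s-\gamma)$ persists up to $x_0+\ell$, and

$$w(x_0+\ell)\le-(s-\gamma)\ell/2<-|\varepsilon|/2,$$

which is impossible. Thus $w(x_0+\ell_1)>0$, and likewise $w(x_0-\ell_1)<0$. By (12),

$$w(x_0+\tau)-w(x_0-\tau)\ge(s-\gamma)\ell_1 .$$

*The edge persists.* Put $X_k:=x+u_k$. The image of $[x_0-\tau,x_0+\tau]$ under $X_1$ has length at least $(s-\gamma)\ell_1$. Since $f_1$ is periodic with finitely many critical points per period, this image contains an interval $Z$ of length $H$ on which $|f_1'|\ge c_0$. Here $H,c_0>0$ do not depend on $\beta$.

By Jensen's inequality $u_0$ minimizes the regularizer, so Lemma 4.1 applies. As $f_{w,j}'=f_1'(X_j)X_j'$, we may use Lemma 4.2 on $\mathcal I=[x_0-\frac12,x_0+\frac12]$ with $2\tau$ in place of $\tau$. For $k\le c\tau^{-1/3}$ and small $\beta$ it gives

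$$2\|e_k\|_{L^\infty}\ge H/4-4(1+s)\tau\ge H/8 .$$

Since $\tau$ is a constant multiple of $\beta^{1/3}$, this concludes the proof. ∎

The lower bounds of this section concern the maximum norm, and the error may be concentrated near the false edge. We do not claim that the exponents $1/6$ and $1/9$ are optimal.

## References

1. Alkämper, M., Hilb, S., Langer, A.: A primal-dual adaptive finite element method for total variation minimization. arXiv:2404.03125 (2024)
2. Baker, S., Matthews, I.: Lucas-Kanade 20 years on: a unifying framework. Int. J. Comput. Vis. **56**(3), 221–255 (2004)
3. Brox, T., Bruhn, A., Papenberg, N., Weickert, J.: High accuracy optical flow estimation based on a theory for warping. In: ECCV 2004, pp. 25–36. Springer (2004)
4. Burger, M., Dirks, H., Frerking, L.: On optical flow models for variational motion estimation. arXiv:1512.00298 (2015)
5. Giaquinta, M., Martinazzi, L.: An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs, 2nd edn. Edizioni della Normale, Pisa (2012)
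6. Hilb, S., Langer, A., Alkämper, M.: A primal-dual finite element method for scalar and vectorial total variation minimization. J. Sci. Comput. **96**, 24 (2023)
7. Horn, R.A., Johnson, C.R.: Topics in Matrix Analysis. Cambridge University Press, Cambridge (1991)
8. Jacumin, T., Langer, A.: An adaptive finite difference method for total variation minimization. arXiv:2410.13608 (2024)
9. Kato, T.: Perturbation Theory for Linear Operators, 2nd edn. Springer, Berlin (1976)
10. Neggers, J., Blaysat, B., Hoefnagels, J.P.M., Geers, M.G.D.: On image gradients in digital image correlation. Int. J. Numer. Methods Eng. **105**, 243–260 (2016)
11. Passieux, J.-C., Bouclier, R.: Classic and inverse compositional Gauss-Newton in global DIC. Int. J. Numer. Methods Eng. **119**, 453–468 (2019)
12. Vercauteren, T., Pennec, X., Perchant, A., Ayache, N.: Diffeomorphic demons: efficient non-parametric image registration. NeuroImage **45**, S61–S72 (2009)
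13. Zach, C., Pock, T., Bischof, H.: A duality based approach for realtime TV-$L^1$ optical flow. In: Joint Pattern Recognition Symposium, pp. 214–223. Springer (2007)
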